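# Optimal complexity of splitting for monotone inclusions under a one-sided Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo-like test of the proximal-descent algorithm bounds ⟨F(x)−F(y), x−y⟩ instead of ‖F(x)−F(y)‖. We determine how far such a bound can replace Lipschitz continuity in an infinite-dimensional Hilbert space. Let F be monotone and one-sided Lipschitz with constant ℓ on the whole space, let B be maximal monotone, and let F+B be strongly monotone with modulus μ ≥ 0. Suppose that the ball of radius D about the starting point contains a zero of F+B, and that on this ball F differs from its value at the centre by at most LD, where L ≥ ℓ. If μ/ℓ and ε/(ℓD) are below an absolute constant, the optimal number of evaluations for a residual ε is of order

$$\Big(L+\ell\log\frac{LD}{\varepsilon}\Big)\frac1\mu\log\Big(1+\frac{\mu D}{\varepsilon}\Big),$$

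with the limit understood for μ = 0. A splitting algorithm with self-adaptive step lengths attains this order. The lower bound holds for randomized methods, even if they receive all derivatives of F, and already for saddle problems that are smooth in each variable separately. We also show that no deterministic method using only values of F converges linearly on every strongly monotone problem of this kind.

*Keywords:* Monotone operator; One-sided Lipschitz condition; Forward–backward splitting; Saddle problem; Oracle complexity

## 1. Introduction

Throughout, 𝓗 is a real Hilbert space of infinite dimension. We study the inclusion

$$0\in T(x):=F(x)+B(x),\tag{1}$$

where the monotone operator F: 𝓗 → 𝓗 is accessed by evaluation, and the maximal monotone operator B by its resolvents (I+αB)⁻¹.

Tseng's algorithm [2] computes y = (I+αB)⁻¹(x−αF(x)) and accepts the step length α when α‖F(x)−F(y)‖ ≤ (1−ρ)‖x−y‖. The proximal-descent algorithm studied by Huang and Dong [1], which extends the projection methods of [3–5], asks only for

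$$\alpha\langle F(x)-F(y),x-y\rangle\le(1-\rho)\|x-y\|^2 .$$

One step length passes Tseng's test at all pairs x, y exactly when F is Lipschitz continuous. One step length passes the second test at all pairs exactly when, for some ℓ > 0,

$$0\le\langle F(x)-F(y),x-y\rangle\le\ell\|x-y\|^2\qquad\text{for all }x,y\in\mathcal H .\tag{2}$$

A main aim of [1] is to do without Lipschitz continuity, and its convergence theorem gives no rate. We ask how fast (1) can be solved under (2).

Condition (2) is strictly weaker than Lipschitz continuity. An example in the plane is F(x) = x + log(1/‖x‖)Jx, where J is the rotation by a right angle. The condition is also natural for saddle problems. It holds as soon as a convex–concave function is smooth in each variable separately, with no bound on how one partial gradient depends on the other variable.

For Lipschitz continuous F the complexity is known. The duality gap [6] and the residual [7–9] can be reduced to ε with O(1/ε) evaluations, and strongly monotone problems are solved at a linear rate. Affine problems give matching lower bounds [7,10,11]. Recent work treats Hölder continuous [12], locally Lipschitz [13] and (L₀,L₁)-Lipschitz [14] operators. Each of these hypotheses still bounds ‖F(x)−F(y)‖ at small distances. For operators that are only bounded, the classical order for the gap is 1/ε² [15].

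Adding a skew linear map to F does not affect (2), so ℓ alone cannot determine the complexity. We add one number L, which measures F at a single large scale.

**Assumption 1.**

(i) F satisfies (2) with ℓ > 0, and B is maximal monotone.

(ii) T is strongly monotone with modulus μ ≥ 0, where μ = 0 means monotone. It has a zero x\* with ‖x\*−x⁰‖ ≤ D, where x⁰ is the starting point.

(iii) L ≥ ℓ, and ‖F(x)−F(x⁰)‖ ≤ LD whenever ‖x−x⁰‖ ≤ D.

By Lemma 2 below, a finite L always exists. For 0 < ε ≤ LD put

$$\Lambda=L+\ell\log\frac{LD}{\varepsilon},\qquad \tau=\frac1\mu\log\Big(1+\frac{\mu D}{\varepsilon}\Big)\quad(\tau=D/\varepsilon\text{ if }\mu=0).\tag{3}$$

Our results are as follows.

- An algorithm that knows μ, but not ℓ, L or D, finds u ∈ T(y) with ‖u‖ ≤ ε. For μ ≤ L it uses O(Λτ) forward and backward steps, plus a logarithmic charge for its first trial step (Theorem 1).
- For small μ/ℓ and ε/(ℓD), every randomized method with a local oracle needs order Λτ evaluations (Theorem 2). In particular, separately smooth saddle problems on balls, normalized as in Corollary 1, have complexity Θ(ε⁻¹ log ε⁻¹).
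- Two further lower bounds concern deterministic methods. For 0 < μ ≤ ℓ/223, a single operator keeps the error above a multiple of exp(−60√(μN/ℓ)) at every step N (Theorem 3). If F is bounded only on the domain of B, instead of on a ball, then (2) gives no improvement over the order N^{−1/2} (Proposition 1).

The main contribution is the lower bound. Every affine operator satisfying Assumption 1 is L-Lipschitz, so no affine example can produce the logarithm in Λ. We construct a nonlinear coupling that is strong near a ball of the total variation norm and fades logarithmically away from it.

## 2. Preliminaries

In this section we describe two sources of condition (2) and derive the continuity that it implies. We write log₊ = max{0, log}.

Let 0 ≤ ν ≤ ℓ. A differentiable function Φ on 𝓗₁×𝓗₂ is a *(ν,ℓ)-saddle function* if all the functions Φ(·,y) and −Φ(x,·) are ν-strongly convex with ℓ-Lipschitz gradients. Its *saddle operator* is (∇ₓΦ, −∇ᵧΦ).

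**Lemma 1.** *(i) The saddle operator of a (ν,ℓ)-saddle function is ν-strongly monotone and satisfies (2).*

*(ii) Let F be continuous and monotone on 𝓗₁×⋯×𝓗ₘ, and let its i-th component be ℓᵢ-Lipschitz in the i-th variable. Then (2) holds with ℓ = Σℓᵢ.*

**Proof.** (i) Let z = (x,y) and z′ = (x′,y′), and write D_f(a,b) = f(a)−f(b)−⟨∇f(b),a−b⟩. The function values cancel in the sum below, so

$$\langle F(z)-F(z'),z-z'\rangle=D_{\Phi(\cdot,y)}(x',x)+D_{\Phi(\cdot,y')}(x,x')+D_{-\Phi(x,\cdot)}(y',y)+D_{-\Phi(x',\cdot)}(y,y').$$

Each term lies between ν/2 and ℓ/2 times the squared distance of its arguments.

(ii) Fix x and h = Σhᵢ with hᵢ ∈ 𝓗ᵢ, and let V be the span of the hᵢ. Mollify the map v ↦ P_V F(x+v) on V. The symmetric part S of its Jacobian is positive semidefinite, and ⟨Shᵢ,hᵢ⟩ ≤ ℓᵢ‖hᵢ‖². Hence ⟨Sh,h⟩ ≤ (Σ√ℓᵢ‖hᵢ‖)² ≤ ℓ‖h‖². Integrate from 0 to h and remove the mollification. □

Part (ii) covers monotone games in which each player's loss is smooth in that player's own action.

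**Lemma 2.** *If F satisfies (2), then it is continuous and bounded on bounded sets. If also Assumption 1(iii) holds, then ‖F(x)−F(x⁰)‖ ≤ 144LD for ‖x−x⁰‖ ≤ 16D, and*

$$\|F(x)-F(y)\|\le\|x-y\|\Big(300L+3\ell\log_+\frac{D}{\|x-y\|}\Big)\tag{4}$$

*for all distinct x, y within distance 8D of x⁰.*

**Proof.** Put m(x,y) = ⟨F(x)−F(y),x−y⟩. Direct expansion gives

$$\begin{aligned}\langle F(x+h)+F(x-h)-2F(x),k\rangle={}&\tfrac12m(x+h,x-h)+2m(x,x+k)\\&-m(x+h,x+k)-m(x-h,x+k).\end{aligned}$$

By (2), the right side is at most 2ℓ‖h‖²+2ℓ‖k‖². Maximizing over ‖k‖ = ‖h‖ gives

$$\|F(x+h)+F(x-h)-2F(x)\|\le4\ell\|h\| .$$

Apply this at x+2ⁱh with increment 2ⁱh, divide by 2ⁱ⁺¹, and sum over 0 ≤ i < j. The result is

$$\big\|2^{-j}\big(F(x+2^jh)-F(x)\big)-\big(F(x+h)-F(x)\big)\big\|\le2j\ell\|h\| .\tag{5}$$

An everywhere defined monotone operator is locally bounded [16]. By (5), F is therefore bounded on bounded sets. Taking x = x⁰ and j = 4 gives the bound 16(L+8ℓ)D ≤ 144LD.

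For (4), let h = y−x and take the least j ≥ 0 with 2ʲ‖h‖ ≥ D. Then x+2ʲh lies within 16D of x⁰, and j ≤ 1+log₊(D/‖h‖)/log 2. So (5) gives ‖F(y)−F(x)‖ ≤ (288L+2jℓ)‖h‖, which implies (4). Continuity follows because D is arbitrary. □

The phenomenon in Lemma 2 is classical in finite dimensions; see John [17] and Reimann [18]. The passage from second differences to a logarithmic modulus is Zygmund's [19]. We included the proof to obtain constants independent of the dimension. The lemma also shows that (2) implies the uniform continuity required in [1, Assumption 1(i)].

## 3. Algorithm

We now state the algorithm and bound its step lengths from below.

**Algorithm 1.**

**Step 0.** Choose ε > 0 and α₀ > 0. Set p = y = x⁰, u = 0, A = 0 and α̃ = α₀.

**Step 1** (*step length*). For α = 2α̃, α̃, α̃/2, … compute

$$A^+=A+\alpha,\qquad z=\frac{Ay+\alpha p}{A^+},\qquad w=z-\frac{\alpha A}{A^+}u,$$

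$$y^+=(I+\alpha B)^{-1}(z-\alpha F(w)),\qquad e=F(y^+)-F(w).$$

Accept the first α for which

$$\|e\|\le\max\Big\{\frac{\|y^+-w\|}{2\alpha},\ \frac\varepsilon4\sqrt{\frac{\alpha}{A^+}}\Big\}.\tag{6}$$

**Step 2** (*residual*). Put u⁺ = (z−y⁺)/α+e, so that u⁺ ∈ T(y⁺). If ‖u⁺‖ ≤ ε, return (y⁺,u⁺).

**Step 3** (*update*). Set (y,u,A,α̃) := (y⁺,u⁺,A⁺,α). If μA ≥ 6, restart by setting p := y and A := 0. Go to Step 1.

An *epoch* is a maximal run of iterations between restarts. Each trial costs two evaluations of F and one resolvent.

**Remark 1.** The ingredients are known. The update and the function V below belong to the anchored extragradient method of Lee and Kim [8], in the composite form of [9]. The accuracy-dependent term in (6) follows Nesterov's universal methods [20]. As in [1], each search begins above the previous step length.

**Lemma 3.** *Let Assumption 1 hold, and put d = ‖p−x\*‖. Every iteration with ‖u⁺‖ > ε satisfies*

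$$A^+\|u^+\|\le3d,\qquad\|y^+-x^*\|\le2d .$$

*If it ends with a restart, then ‖y⁺−x\*‖ ≤ d/2 and ε < μd/2.*

**Proof.** Translate so that p = 0. Put

$$V=\tfrac12A^2\|u\|^2+A\langle u,y\rangle,\qquad v=u^+-e,\qquad g=u^+-\frac{A}{A^+}u,$$

and define V⁺ in the same way from A⁺, u⁺, y⁺. From A⁺y⁺ = Ay−αA⁺v we obtain

$$\frac{AA^+}{\alpha}(y^+-y)=-A^+y^+-(A^+)^2v=-Ay-AA^+v .$$

The inner product of the left side with u⁺−u is nonnegative. This is trivial if A = 0, and follows from monotonicity otherwise. Pairing u⁺ with the middle expression and u with the last one gives

$$A^+\langle u^+,y^+\rangle-A\langle u,y\rangle\le-(A^+)^2\langle g,v\rangle .$$

Since y⁺−w = −α(g−e), this inequality and (6) yield

$$V^+-V\le\tfrac12(A^+)^2\big(\|e\|^2-\|g-e\|^2\big)\le-\tfrac32(A^+)^2\|e\|^2+\tfrac18\varepsilon^2\alpha A^+ .$$

An epoch starts with V = 0. Summing over its iterations so far,

$$V^++\tfrac32(A^+)^2\|e\|^2\le\tfrac18\varepsilon^2(A^+)^2 .$$

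Let X = A⁺‖u⁺‖. Since ⟨u⁺,y⁺−x\*⟩ ≥ 0, we have V⁺ ≥ X²/2−Xd. Using ε < ‖u⁺‖, we get

$$\tfrac38X^2+\tfrac32(A^+)^2\|e\|^2\le Xd .$$

Thus X ≤ 8d/3 and A⁺‖e‖ ≤ 2d/3.

Next, y⁺+αu⁺ = z+αe implies ‖y⁺−x\*‖ ≤ ‖z−x\*‖+α‖e‖. Hence

$$A^+\|y^+-x^*\|\le A\|y-x^*\|+2\alpha d,$$

and induction gives ‖y⁺−x\*‖ ≤ 2d. At a restart, μ‖y⁺−x\*‖ ≤ ‖u⁺‖ ≤ 3d/A⁺ ≤ μd/2. □

**Lemma 4.** *Let Assumption 1 hold and let ε ≤ LD. Then every trial α ≤ ᾱ := 1/(1200Λ) satisfies (6).*

**Proof.** By Lemma 3, every iteration starts with

$$\|p-x^*\|\le D,\qquad\|y-x^*\|\le2D,\qquad A\|u\|\le3D,\qquad A\le3D/\varepsilon .$$

So ‖z−x\*‖ ≤ 2D and ‖w−x\*‖ ≤ 5D. The resolvent is nonexpansive and maps x\*−αF(x\*) to x\*. Lemma 2 then gives ‖y⁺−x\*‖ ≤ 2D+288αLD ≤ 3D. Hence (4) applies to w and y⁺.

Put λ = 1/α ≥ 1200Λ and r = ‖y⁺−w‖, and suppose that (6) fails. Then r > 0 and ‖e‖ > λr/2, so (4) gives 3ℓ log(D/r) > λ/4 ≥ 300L. Using (4) again,

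$$\|e\|\le6\ell r\log(D/r)\le6\ell\sqrt{rD}\le6LD\exp\big(-\lambda/(24\ell)\big).$$

On the other hand A⁺/α ≤ 4Dλ/ε, so the failure of (6) also gives ‖e‖ > (ε/8)√(ε/(Dλ)). Comparing the two bounds and taking logarithms,

$$\lambda<96\ell+36\ell\log(LD/\varepsilon)+12\ell\log(\lambda/L)\le96\Lambda+\lambda/2 .$$

This contradicts λ ≥ 1200Λ. □

## 4. Convergence

From now on, C and c denote positive absolute constants.

**Theorem 1.** *Let Assumption 1 hold, with μ ≤ L and 0 < ε ≤ LD. Then Algorithm 1 returns y and u ∈ T(y) with ‖u‖ ≤ ε after at most*

$$C\big(\Lambda\tau+|\log(\alpha_0\Lambda)|\big)$$

*evaluations of F and resolvents of B, rejected trials included.*

**Proof.** By Lemma 3, an n-th restart can occur only if ε < 2⁻ⁿμD. So there are at most 1+2 log₊(μD/ε) epochs. Every iteration that does not end its epoch has

$$A^+\le\sigma:=\min\{6/\mu,\ 3D/\varepsilon\}.$$

By Lemma 4, an accepted step either doubles its predecessor or exceeds ᾱ/2. Steps below ᾱ/2 therefore occur only in an initial stretch of at most 2 log₊(ᾱ/α₀) iterations. Each epoch has at most 1+2σ/ᾱ other iterations.

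The hypotheses give σ ≥ ᾱ and Λτ ≥ log 2. Moreover σ(1+2 log₊(μD/ε)) ≤ Cτ, as one checks separately for μD ≤ ε and μD > ε. Hence the number K of iterations satisfies

$$K\le C\Lambda\tau+2\log_+(\bar\alpha/\alpha_0).$$

Let αₖ be the k-th accepted step. Iteration k uses 2+log₂(αₖ₋₁/αₖ) trials. The total is 2K+log₂(α₀/α_K), and α_K ≥ min{α₀, ᾱ/2}. □

**Remark 2.** For a fixed problem with μ > 0, the bound is O((ℓ/μ) log²(1/ε)) as ε → 0. Theorem 3 shows that the square cannot be removed by any deterministic method using only values of F.

## 5. Lower bounds

In this section x⁰ = 0, and 𝓗 = 𝓗₁×𝓗₂ with both factors infinite-dimensional.

A *randomized local method* chooses N query points in turn and then an output. Each choice depends on a random seed and on the earlier answers, and the resulting points are measurable in the seed. The answer to a query is the germ of F at that point. It thus includes the value of F and all derivatives that exist there.

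Let E be the space of pairs z = (x,y) of square-summable real sequences. We call zᵢ = (xᵢ,yᵢ) ∈ ℝ² the i-th coordinate of z. Let Eₖ consist of the pairs supported on the first k coordinates, with E₀ = {0}, and let Pₖ be the projection onto Eₖ. An operator G on E is a *chain* if G(Eₖ) ⊂ Eₖ₊₁ for all k ≥ 0. Define

$$(\Delta x)_i=x_i-x_{i+1},\qquad(\Delta^*y)_i=y_i-y_{i-1}\ \ (y_0=0),\qquad Q(z)=\tfrac12(\|x\|^2-\|y\|^2).$$

Note that ‖Δ‖ ≤ 2 and ‖Δv‖ ≤ ‖Δ\*v‖.

Part (i) of the next lemma is the central construction. It imitates a bilinear coupling of any strength M while its smoothness constants stay bounded. Part (ii) is a standard affine example of the kind used in [11].

**Lemma 5.** *(i) Let 0 < ν ≤ 1, M ≥ 2, R > 0 and 0 < a ≤ ν^{−1/4}R exp(−M−1). There is a (ν,223)-saddle function on E with Lipschitz gradient whose saddle operator G is a chain, satisfies*

$$\|G(z)-G(0)\|\le5R+117\|z\|,\tag{7}$$

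*and has a zero z\* with*

$$\|z^*\|=a,\qquad\operatorname{dist}(z^*,E_k)\ge a\exp(-2\nu k/M)\quad(k\ge0).\tag{8}$$

*(ii) For any ν, M, a > 0, the function νQ(z)+M⟨Δx,y⟩, plus a suitable linear term, has a saddle operator that is a chain with a zero satisfying (8).*

**Proof.** *The function.* Let h > 0 solve 22h²+Mh = 2ν, and let q ∈ (0,1) solve (1−q)/√q = h. Then

$$1-q\le\log(1/q)\le h\le2\nu/M\le\nu .$$

Put t = a√(1−q) and ϱ₀ = R exp(−M−1). The condition on a gives t ≤ ν^{1/4}ϱ₀.

The set Z = {x : ‖Δx‖₁ ≤ t} of square-summable sequences is closed and convex. Its elements satisfy ‖x‖_∞ ≤ t and ‖Δ\*x‖₁ ≤ 2t. Let ϱ(z) = dist(z, Z×Z).

Convolve s ↦ min{max{s,0},M} with a smooth probability density supported in [0,1] and bounded by 2, and call the result χ. Set W(ϱ) = χ(log(R/ϱ)) and W(0) = M. Then W = M on [0,ϱ₀], W = 0 on [R,∞), and

$$|W'(\varrho)|\le1/\varrho,\qquad|W''(\varrho)|\le3/\varrho^2,\qquad0\le\varrho W(\varrho)\le R .$$

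Define β(z) = ⟨Δx,y⟩, Ψ = W(ϱ)β, and

$$\Phi(z)=\Psi(z)+11\big(\operatorname{dist}^2(x,Z)+\|\Delta x\|^2\big)-11\big(\operatorname{dist}^2(y,Z)+\|\Delta^*y\|^2\big)+2\nu Q(z).$$

Write x = x̄+ξ and y = ȳ+ζ, where x̄ and ȳ are the projections onto Z. Expanding β and ∇β = (Δ\*y,Δx) gives

$$|\beta|\le t^2+3t\varrho+\varrho^2,\qquad\|\nabla\beta\|\le3t+2\varrho .$$

In particular, |β| ≤ 5ϱ² wherever ϱ ≥ ϱ₀. We have

$$\nabla\Psi=W(\varrho)\nabla\beta+\frac{W'(\varrho)}{\varrho}\,\beta\,(\xi,\zeta).\tag{9}$$

All the factors in (9) are bounded and Lipschitz on the convex set {ϱ ≤ 2R}, and ∇Ψ vanishes for ϱ ≥ R. So ∇Φ is Lipschitz.

Also ‖∇Ψ‖ ≤ 3Mt+2R+5ϱ ≤ 5R+5‖z‖. The other terms of ∇Φ have total norm at most 112‖z‖. Since ∇Φ(0) = 0, we obtain (7).

*Convexity and smoothness.* Fix y, and differentiate along a line x+sv. The map s ↦ ξ is Lipschitz, so it is differentiable almost everywhere. Put κ = ⟨ξ′,v⟩, which is half the second derivative of dist²(·,Z).

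Firm nonexpansiveness of I−P_Z gives ‖ξ′‖² ≤ κ ≤ ‖v‖². From ϱϱ′ = ⟨ξ,ξ′⟩ and (ϱϱ′)′ = κ we obtain, where ϱ > 0,

$$|\varrho'|\le\sqrt\kappa,\qquad0\le\varrho''\le\kappa/\varrho .$$

If ϱ < ϱ₀, then Ψ″ = 0. Otherwise

$$\Psi''=\big(W''\varrho'^2+W'\varrho''\big)\beta+2W'\varrho'\langle\Delta v,y\rangle .$$

The first term is at most 20κ in absolute value. For the second we use

$$|\langle\Delta v,y\rangle|\le\varrho\|\Delta v\|+2t\|v\|_\infty,\qquad\|v\|_\infty^2\le2\|v\|\,\|\Delta v\| .$$

The latter follows from vⱼ² = Σ_{i≥j}(vᵢ−vᵢ₊₁)(vᵢ+vᵢ₊₁). As t/ϱ ≤ ν^{1/4}, the second term is bounded in absolute value by

$$\begin{aligned}2\sqrt\kappa\,\|\Delta v\|+4\nu^{1/4}\sqrt\kappa\,\|v\|_\infty&\le2\kappa+\|\Delta v\|^2+8\sqrt\nu\,\|v\|\,\|\Delta v\|\\&\le2\kappa+17\|\Delta v\|^2+\nu\|v\|^2 .\end{aligned}$$

Thus |Ψ″| ≤ 22(κ+‖Δv‖²)+ν‖v‖². The other terms of Φ contribute 22(κ+‖Δv‖²)+2ν‖v‖² to the second derivative. Therefore, almost everywhere on the line,

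$$\nu\|v\|^2\le\Phi''\le223\|v\|^2 .$$

For a line y+sv, use |⟨Δx,v⟩| ≤ ϱ‖Δ\*v‖+t‖v‖_∞. The same computation with Δ\*v in place of Δv gives the same bounds for −Φ″. So Φ is a (ν,223)-saddle function.

*The chain property.* Setting all entries after the k-th to zero maps Z into itself, because |xₖ| ≤ Σ_{i≥k}|(Δx)ᵢ|. Hence projection onto Z preserves the property of being supported on the first k entries. Each of Δ, Δ\*, Δ\*Δ and ΔΔ\* extends such a support by at most one entry. By (9), the saddle operator G₀ of Φ is a chain.

*The zero.* On Z×Z,

$$G_0(z)=\big(2\nu x+22\Delta^*\Delta x+M\Delta^*y,\ \ 2\nu y+22\Delta\Delta^*y-M\Delta x\big).$$

Define z\* by z\*ᵢ = tq^{i−1}(1,√q). Then z\* ∈ Z×Z and ‖z\*‖² = t²/(1−q) = a².

For i ≥ 2, the i-th coordinate of G₀(z\*) is (2ν−22h²−Mh)z\*ᵢ = 0. So b = G₀(z\*) lies in E₁, and G = G₀−b is a chain with zero z\*. It is the saddle operator of Φ plus a linear term. Finally, dist(z\*,Eₖ) = aqᵏ ≥ a exp(−hk), which gives (8).

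For (ii), repeat the last step with G₀(z) = (νx+MΔ\*y, νy−MΔx) and h = ν/M. □

To defeat randomized local methods, we make the function locally independent of coordinates that have not been found. The use of such robust chains follows [21,22]. The next lemma produces one from any saddle chain with Lipschitz gradient.

**Lemma 6.** *Let Φ be a (ν,ℓ₀)-saddle function on E with ν > 0 and Lipschitz gradient, whose saddle operator G is a chain with zero z\*. Fix δ > 0 and a randomized local method with N queries. There is a (ν/2, ℓ₀+ν)-saddle function on 𝓗 whose saddle operator F and zero z° satisfy:*

*(a) ‖z°‖ ≤ ‖z\*‖+δ;*

*(b) ‖F(z)−F(0)‖ ≤ sup{‖G(v)−G(0)‖ : ‖v‖ ≤ ‖z‖}+ν‖z‖+δ for all z;*

*(c) with probability at least 3/4, the output is at distance at least dist(z\*,E_N)−δ from z°.*

**Proof.** We will choose n > N+1 large, and then γ ∈ (0,1) and r̄ > 0 small. The function f = Φ−νQ is a (0,ℓ₀−ν)-saddle function. Its gradient is a chain and is Lipschitz, say with constant K.

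*Modifying f.* On Eₙ put g₁ = f∘P₁, and gₖ = f∘Pₖ−f∘Pₖ₋₁ for 2 ≤ k ≤ n. For k ≥ 2, the k-th coordinate of ∇f(Pₖ₋₂z) is zero. With ωₖ = |zₖ₋₁|+|zₖ|, it follows that

$$|g_k(z)|\le K\omega_k^2,\qquad\|\nabla g_k(z)\|\le2K\omega_k .\tag{10}$$

Fix a smooth nondecreasing function ψ₀ equal to 0 on (−∞,0] and to 1 on [1,∞). Put ψ(r) = ψ₀(1+γ log(r/r̄)), ψ(0) = 0 and η = r̄ exp(−1/γ). Then ψ = 0 on [0,η], ψ = 1 on [r̄,∞), |ψ′| ≤ Cγ/r and |ψ″| ≤ Cγ/r². Set c₁ = 1, and for k ≥ 2 set

$$r_k(z)=\Big(\sum_{i=k-1}^n\max\{|z_i|-\eta,0\}^2\Big)^{1/2},\qquad c_k=\psi(r_k).$$

Define f̃ = Σₖ₌₁ⁿ cₖgₖ.

Each rₖ is the distance to a closed convex set. Along a line with unit direction we therefore have |rₖ′| ≤ 1 and |rₖ″| ≤ 1/rₖ almost everywhere on {rₖ > 0}. Where rₖ ≥ η we also have ωₖ ≤ 4rₖ. So (10) gives |cₖ″gₖ+2cₖ′gₖ′| ≤ CKγ.

With cₙ₊₁ = 0, the rest of f̃″ is

$$\sum_kc_kg_k''=\sum_k(c_k-c_{k+1})(f\circ P_k)'' .$$

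This is a convex combination, since cₖ is nonincreasing in k. Choose γ so that CnKγ ≤ ν/2.

Where rₖ ≤ r̄ we have ωₖ ≤ 4r̄. Thus (10) also gives

$$\|\nabla\tilde f(z)-P_n\nabla f(z)\|\le CnK\bar r\qquad(z\in E_n).\tag{11}$$

If |zᵢ| < η for all i ≥ j, then near z the functions cₖ with k > j vanish, and the other cₖ do not depend on the coordinates from the j-th on. Consequently

$$\tilde f=\tilde f\circ P_j\quad\text{in a neighbourhood of such a point }z.\tag{12}$$

*Embedding.* Let U: Eₙ → 𝓗 be a product of linear isometries into 𝓗₁ and 𝓗₂. Its i-th *column* is the pair of images of the i-th unit vector. By the estimates above,

$$\tilde f(U^*z)+\nu Q(z)$$

is a (ν/2, ℓ₀+ν)-saddle function on 𝓗, where Q is given by the same formula as on E.

By (11), its saddle operator F is uniformly within CnKr̄ of UPₙG(U\*z)+ν(I−UU\*)z. This gives (b) for small r̄. Strong monotonicity gives

$$\|z^\circ-UP_nz^*\|\le\frac2\nu\big(\|G(P_nz^*)\|+CnK\bar r\big).$$

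Choose n and r̄ so that this bound, ‖z\*−Pₙz\*‖ and η√n are each at most δ/3. Then (a) holds. None of these choices depends on U.

*Choosing U.* Let Fⱼ be the saddle operator of f̃(PⱼU\*z)+νQ(z). It depends only on the first j columns. Consider a simulated run in which the j-th query zʲ is answered by the germ of Fⱼ, and call its output z^{N+1}. The random points z¹,…,zʲ depend only on the seed and the first j−1 columns.

Choose the columns in order. An orthonormal sequence tends weakly to zero, so its inner products with a given random vector tend to zero in probability. We can thus choose the i-th column, orthogonal to the earlier ones, so that with probability at least 1−1/(4n),

$$|(U^*z^j)_i|<\eta\qquad\text{for all }j\le\min\{i,N+1\}.$$

With probability at least 3/4, all n events occur. Then (12) shows that F = Fⱼ near zʲ for each j, so the simulated run is the true run on F. In that case

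$$\|z^{N+1}-z^\circ\|\ge\|(P_n-P_N)z^*\|-\eta\sqrt n-\delta/3\ge\operatorname{dist}(z^*,E_N)-\delta .\qquad\square$$

**Theorem 2.** *There is an absolute constant c > 0 with the following property. Let L ≥ ℓ > 0, 0 ≤ μ ≤ cℓ and 0 < ε ≤ cℓD. Suppose that a randomized local method with N queries returns, with probability at least 1/2, a point z with ‖F(z)‖ ≤ ε on every problem satisfying Assumption 1 with B = 0. Then*

$$N\ge c\,\Lambda\tau .$$

*The conclusion holds even if the method is required to succeed only on those problems in which F is a saddle operator.*

**Proof.** Put

$$\mu'=\mu+16\varepsilon/D,\qquad Y=\mu'D/\varepsilon\ge16,\qquad a=2D/\sqrt Y\le D/2 .$$

Since log(1+s)/s ≤ C log(s+16)/(s+16) for s > 0, we have τ ≤ C(log Y)/μ′.

First apply Lemma 5(i) with

$$\nu=\frac{448\mu'}{\ell},\qquad R=D,\qquad M=\frac14\log\frac Y\nu-2=\frac14\log\frac{\ell D}{448\varepsilon}-2 .$$

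For small c we have ν ≤ 1 and M ≥ max{2, ⅛ log(ℓD/ε)}. The condition on a holds because ν^{−1/4}R exp(−M−1) = exp(1)·DY^{−1/4}.

Apply Lemma 6 with δ small, and multiply the resulting operator by ℓ/224. By Lemma 1, (7), (a) and (b), the product F satisfies Assumption 1 and is μ′-strongly monotone. By (8) and (c), with probability at least 3/4 the output z obeys

$$\|F(z)\|\ge\mu'\|z-z^\circ\|\ge\tfrac12\mu'a\exp(-2\nu N/M)=\varepsilon\sqrt Y\exp(-2\nu N/M).\tag{13}$$

This event intersects the event of success. Hence N ≥ M log Y/(4ν), which is at least an absolute multiple of ℓ log(ℓD/ε)·τ.

Next apply Lemma 5(ii) with ν = 2μ′ and M = L/4, followed by Lemma 6 without rescaling. For small c and δ this operator also satisfies Assumption 1, and (13) holds again. So N is at least an absolute multiple of Lτ.

Finally, Λ ≤ 2L+ℓ log(ℓD/ε), because ℓ log(L/ℓ) ≤ L. Combining the two bounds and decreasing c completes the proof. □

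**Corollary 1.** *Consider (0,1)-saddle functions on 𝓗 with ‖∇Φ(z)−∇Φ(0)‖ ≤ 2 for ‖z‖ ≤ 2, and the saddle problem over the unit balls of 𝓗₁ and 𝓗₂. As ε → 0, the optimal number of gradient evaluations for finding a feasible point with duality gap at most ε is Θ(ε⁻¹ log ε⁻¹). This holds for deterministic methods and for randomized methods that succeed with probability at least 1/2.*

**Proof.** Apply Theorem 1 with ℓ = L = α₀ = 1, D = 2, μ = 0, and B the normal cone of the product of the balls. If u ∈ T(z), the gap at z is at most 3‖u‖. This gives the upper bound.

For the lower bound, use the first instance in the proof of Theorem 2, now with

$$\mu'=64\varepsilon,\quad\nu=448\mu',\quad R=2,\quad a=\tfrac12,\quad M=\tfrac14\log(1/\nu)-1 .$$

It belongs to the class, and its zero z° is feasible. With probability at least 3/4, the gap at the output is at least

$$\tfrac12\mu'\|z-z^\circ\|^2\ge2\varepsilon\exp(-4\nu N/M).$$

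Success therefore requires N ≥ M log 2/(4ν). □

The last two results use the classical resisting oracle [15] for deterministic methods. When the i-th query zⁱ is made, choose the i-th column of a product isometry U: E → 𝓗. In each factor, take it orthogonal to the earlier columns and to the components of z¹,…,zⁱ. Then

$$U^*z^i\in E_{i-1}\qquad\text{for all }i.\tag{14}$$

If G is a chain, the value at zⁱ of

$$F(z)=UG(U^*z)+\nu(I-UU^*)z\tag{15}$$

depends only on the first i columns. So the construction is consistent.

**Theorem 3.** *Let 0 < μ ≤ ℓ/223. For every deterministic method that uses only values of F, there is a μ-strongly monotone F satisfying (2), with zero z°, such that the query points obey*

$$\|z^N-z^\circ\|\ge\exp\big(-5-60\sqrt{\mu N/\ell}\,\big)\qquad\text{for all }N\ge1 .$$

*In particular, they do not converge linearly.*

**Proof.** Put ν = 223μ/ℓ. Split 𝓗 into orthogonal infinite-dimensional blocks indexed by m ≥ 2. On block m use (15), with the chain of Lemma 5(i) for

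$$M=m,\qquad R=\exp(-m),\qquad a=\exp(-2m-1).$$

By (7), this operator has norm at most C(‖z‖+exp(−m)) at z. The direct sum is therefore defined on all of 𝓗, and the zeros of the blocks form its zero z°.

Multiply the direct sum by ℓ/223, and run the resisting oracle in all blocks at once. The resulting operator is μ-strongly monotone and satisfies (2). By (8) and (14),

$$\|z^N-z^\circ\|\ge\exp(-2m-1-2\nu N/m)\qquad\text{for every }m\ge2 .$$

Take m = max{2, ⌈√(νN)⌉}, and note that 4√223 < 60. □

**Proposition 1.** *Let Γ, μ > 0. Consider a deterministic method that makes N ≥ 1 calls in total to values of F and resolvents of B. There are a closed convex set 𝒞 containing 0 and an affine F with skew linear part, with ‖F‖ ≤ Γ on 𝒞, such that for B = μI+N_𝒞 the output is at distance at least Γ/(14μ√N) from the zero of F+B.*

**Proof.** Use the construction of Lemma 5(ii) with ν = μ and M = μN, so that h = 1/N. Choose a so that t = Γ/(5M). Put

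$$\mathcal C=U(Z\times Z),\qquad F(z)=U(SU^*z-b),\qquad S(x,y)=M(\Delta^*y,-\Delta x).$$

On Z×Z we have ‖Sz‖ ≤ 3Mt. The only nonzero entry of b is (μ+M√q)t ≤ 2Mt. Thus ‖F‖ ≤ Γ on 𝒞, and the zero of F+B is Uz\*.

The resolvent of B is z ↦ UP_{Z×Z}(U\*z/(1+αμ)), and P_{Z×Z} preserves every Eₖ. So the resisting oracle applies to both kinds of call. Treating the output as query N+1, its error is at least

$$aq^N\ge t\sqrt N\exp(-1)\ge\frac{\Gamma}{14\mu\sqrt N}.\qquad\square$$

Forward–backward steps of length 1/(μk) already reach the order Γ/(μ√N) for every continuous monotone F bounded by Γ on 𝒞. Hence the ball in Assumption 1(iii) cannot be replaced by the domain of B.

## 6. Conclusions

We determined, up to absolute constants, the complexity of the class of monotone inclusions singled out by the Armijo-like test of [1]. Under Assumption 1, and for small μ/ℓ and ε/(ℓD), the role of the Lipschitz constant is played by L+ℓ log(LD/ε). The logarithm is a nonlinear effect, and neither randomization nor derivatives of F can remove it.

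We have not optimized the constants or tested Algorithm 1 numerically, and we do not claim that the iteration of [1] itself attains the optimal order. The proof of Lemma 2 adapts to other one-sided moduli of continuity. Matching lower bounds for all such moduli remain to be found.
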